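\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Regression in random design and inconsistency of warped wavelet posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham Ngoc studied Gaussian spike and slab priors on warped wavelets in random design regression, using a working likelihood that treats the empirical coefficients as independent. We determine how far the slab variance and the resolution can be pushed when the true likelihood is used. We work with Daubechies wavelets other than Haar. Suppose that at resolution $n$ the slab variance is about $n^{-\alpha}$, $\alpha<1$, and the slab weight about $n^{-\beta}$, $\beta\geq1-\alpha$. If the resolution cut-off exceeds a large multiple of $n/\log n$, there is a fixed, unbounded function of positive Besov smoothness at which the posterior, its mean and its coefficientwise median all diverge in $\mathbb L_2$, polynomially along a subsequence. For cut-offs at most $n$ we prove an oracle inequality. When $\beta\geq1-\alpha$ and the cut-off is of larger order than $n/\log n$, its leading factor $n^{1-\alpha+o(1)}$ is exact. The factor becomes a constant when the cut-off is a small multiple of $n/\log n$, and at most logarithmic when $\alpha\geq1$.
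\end{abstract}

\noindent{\bf Key words and phrases:} nonparametric regression, random design, warped wavelets, spike and slab priors, posterior inconsistency

\medskip\noindent{\bf MSC 2020 Subject Classification} 62G08 62G20 62C10

\section{Introduction}

Consider $n$ independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{model}
Y_i=f_0(X_i)+\eps_i,\qquad 1\leq i\leq n.
\end{equation}
The errors are standard normal and independent of the design. The $X_i$ have a known positive density $g$ on $[0,1]$, with distribution function $G$. Kerkyacharian and Picard \cite{KP} proposed to expand $f_0$ on the warped wavelets $\psi_{jk}(G)$. Pham Ngoc \cite{PN} gave the coefficients independent priors
\begin{equation}\label{prior}
\theta_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0,\qquad j\leq J,
\end{equation}
in two versions. The small variance prior of Abramovich \textit{et al.} \cite{ASS,AAA} has $\tau_j^2=c_12^{-j\alpha}$, and Theorem 1 of \cite{PN} requires $\alpha>1$. The large variance prior of Autin \textit{et al.} \cite{APR} has $\tau_j^2=(n\log n)^{-1/2}$, and Theorem 2 of \cite{PN} stops at $2^J=n/\log n$. Both theorems are stated on the Besov classes $B^s_{2,\infty}$, including $s\leq1/2$.

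The estimators of \cite{PN} are posterior medians for a working likelihood, under which the empirical coefficients are independent Gaussian variables. The natural improvement is to use the likelihood of (\ref{model}) and to drop the two restrictions. This would cover the choice $\alpha=1/2$ made in the simulations of \cite{PN}, and the cut-off $2^J=n$ used in the white noise model by Hoffmann \textit{et al.} \cite{HRS}. We show that either restriction can be dropped, under the conditions of Corollary \ref{cor:rates}, but not both.

Here is an example. Take the Symmlet 8, the hyperparameters $\tau_j^2=2^{-j/2}$ and $\pi_j=\min(1,2\cdot2^{-j})$ of those simulations, and any $J\leq\infty$ with $2^J\geq n/2$. For $s\leq0.24$, every ball of $B^s_{2,\infty}$ contains a function at which the posterior, its mean and its median diverge in $\mathbb L_2$ along a subsequence. At the design points, the same posterior converges to the same function at the minimax rate, up to a logarithm.

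The reason is that a wavelet is very flat near the ends of its support. Let $f_0$ have a narrow peak of height about $\sqrt{\log n}$ near such an end, and let one design point fall in the peak. The response can be explained by a small coefficient on a wavelet that is large there, or by a large coefficient on the flat wavelet. The slab gives much more mass to the second explanation. If no other design point meets the flat wavelet, the posterior adopts it, and pays about $\tau_j^2$ for a peak that should cost about $1/n$. The work lies in proving this for polynomially many peaks at once, under a posterior that is not a product measure.

Earlier work on integrated losses in random design mostly gives sufficient conditions for contraction. Van der Vaart and van Zanten \cite{VZ} and Xie \textit{et al.} \cite{XJX} need smoothness above $1/2$. So do Yoo \textit{et al.} \cite{YRR}, who treat spike and slab wavelet priors in supremum norm with $2^J=(n/\log n)^{1/2}$. The closest result is that of Rosa \cite{Rosa}, who reaches low smoothness for Gaussian processes and random series. For series he requires the part beyond about $n/\log n$ terms to be negligible in supremum norm under the posterior. Our examples show that some condition on that part is needed, even for consistency. On the negative side, Diaconis and Freedman \cite{DF} found inconsistency for hierarchical priors with flat components, whereas proper normal components are consistent in their model. Castillo and Mismer \cite{CM} found a suboptimal spike and slab posterior in the sequence model, with a well behaved mean and median. We know of no earlier example of inconsistency for the priors (\ref{prior}).

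Section 2 describes the bases and the priors, and Section 3 the function classes. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

\section{Methodology}

\subsection{Warped bases}
Let $\phi$ and $\psi$ be a continuous orthonormal scaling function and wavelet, supported in $[0,L]$, with
$$\phi(t)=\sum_{k=0}^Lh_k\phi(2t-k),\qquad\psi(t)=\sum_{k=0}^L(-1)^kh_{L-k}\phi(2t-k),\qquad h_0h_L\neq0.$$
After a reflection we may suppose $|h_0|\leq|h_L|$. We put
$$a=-\log_2|h_0|$$
and assume throughout that $a\geq1$. The number $a$ measures the flatness of $\psi$ at $0$.

Daubechies wavelets and symmlets with $N\geq2$ vanishing moments have $L=2N-1$ and $a\geq N-1/2$. Indeed their filters satisfy (see \cite[Chapter 7]{HKPT})
$$\Big|\frac12\sum_kh_ke^{-ik\omega}\Big|^2=1-\frac1{I_L}\int_0^\omega\sin^Lx\,dx,\qquad I_L=\int_0^\pi\sin^Lx\,dx\geq\frac4L.$$
Comparing the coefficients of $e^{iL\omega}$ gives $|h_0h_L|=4\cdot2^{-L}/(LI_L)\leq2^{-L}$.

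We use the periodized basis $\psi_{jk}$, $j\geq0$, $0\leq k<2^j$, completed by $\psi_{-1,0}=1$. An index is written $\mu=(j_\mu,k)$, and $\tau_\mu,\pi_\mu$ stand for $\tau_{j_\mu},\pi_{j_\mu}$. The span of the levels below $j$ is $V_j$. A cell of level $j$ is a dyadic interval of length $2^{-j}$.

The variables $U_i=G(X_i)$ are uniform on $[0,1]$, which we view as a circle. We identify a function $f$ with $f(G^{-1})$. Thus $f_0=\sum b_\mu\psi_\mu$, and for $f=\sum\theta_\mu\psi_\mu$ we put
$$\|f\|^2=\sum_\mu\theta_\mu^2,\qquad|f|_n^2=\sum_{i=1}^nf(U_i)^2.$$
In the original variable, $\|\cdot\|$ is the norm of $\mathbb L_2(g)$. Our upper bounds therefore hold in $\mathbb L_2(dx)$ if $g$ is bounded below, and our lower bounds if $g$ is bounded above.

\subsection{Priors and estimators}
Let $\Pi$ be the prior (\ref{prior}), with $\theta_{jk}=0$ for $j>J=J(n)$. The posterior is
$$d\Pi_n(f)\propto\exp\Big(-\frac12\sum_i(Y_i-f(U_i))^2\Big)\,d\Pi(f).$$
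We write $\bar f$ for its mean, and $\tilde f$ for the series whose coefficients are the posterior medians of the $\theta_\mu$. Coefficient by coefficient one sees that
\begin{equation}\label{point}
\max\big(\|\bar f-f_0\|^2,\|\tilde f-f_0\|^2\big)\leq2\int\|f-f_0\|^2d\Pi_n.
\end{equation}

\subsubsection{Small variance priors}
Case (S) is
$$\tau_j^2=c_12^{-j\alpha},\qquad\pi_j=\min(1,c_22^{-j\beta}),\qquad\alpha\geq0,\quad\beta,c_1,c_2>0.$$
The cut-off is arbitrary. When $\alpha+\beta>1$ we allow $J=\infty$, and the prior then does not depend on $n$.

\subsubsection{Large variance priors}
In case (L) the hyperparameters do not depend on $j$, and
$$\tau_j^2=n^{-\alpha+o(1)},\qquad\pi_j=n^{-\beta+o(1)},\qquad0\leq\alpha<1,\quad\beta>0,\qquad2^J\leq n.$$
The choice $\tau_j^2=(n\log n)^{-1/2}$, $\pi_j\asymp n^{-q/2}$ of \cite{PN} has $\alpha=1/2$ and $\beta=q/2$.

\section{Functional spaces}
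For $s>0$, let $B^s_{2,\infty}(R)$ be the set of functions with
$$\sum_{j\geq l}\sum_kb_{jk}^2\leq R^22^{-2ls}\qquad\text{for all }l\geq-1.$$
The minimax squared error on this ball is of order $n^{-2s/(2s+1)}$. For $0<r<1$ we also use
$$\cW_r(R)=\Big\{f_0\in B^{r/2}_{2,\infty}(R):\ \sum_\mu\min(b_\mu^2,t^2)\leq R^2t^{2r}\ \text{ for all }t>0\Big\}.$$
This is the intersection of a Besov ball and a weak Besov ball, the type of class that arises in \cite{APR} as the maxiset for the rate $(\log n/n)^r$. Note that $\cW_{2s}(R)\subset B^s_{2,\infty}(R)$ for $s<1/2$.

\section{Performances of the posterior}

\subsection{An oracle inequality}
Let $j_0$ be the largest integer with $2^{j_0}\leq\kappa_0n/\log n$, where $\kappa_0$ is the constant of Lemma \ref{lem:design}. Put
$$\cR_n(f_0)=\min_A\Big\{\sum_{\mu\notin A}b_\mu^2+\frac1n\sum_{\mu\in A}\Big(\log n+\frac{b_\mu^2}{\tau_\mu^2}\Big)\Big\},\qquad\Gamma_n=1+\log n\sum_{j_0\leq j\leq J}2^j\tau_j^2.$$
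The minimum is over sets $A$ of indices of level at most $\min(J,j_0-1)$.

\begin{theorem}\label{th:up}
Consider case (S) or (L), and let $\delta>0$. For $n$ large and all $f_0\in\mathbb L_2$,
\begin{equation}\label{emp}
\E\int n^{-1}|f-f_0|_n^2\,d\Pi_n\leq C\big(\cR_n(f_0)+n^{\delta-\min(\beta,1)}\big).
\end{equation}
If $2^J\leq n$, then also
\begin{equation}\label{int}
\E\int\|f-f_0\|^2\,d\Pi_n\leq C\,\Gamma_n\big(\cR_n(f_0)+n^{\delta-\min(\beta,1)}\big).
\end{equation}
The constant $C$ does not depend on $n$ or $f_0$.
\end{theorem}

\begin{coro}\label{cor:rates}
Let $s>0$, $r=2s/(2s+1)$ and $\beta>r$. Uniformly on $B^s_{2,\infty}(R)$, the left side of (\ref{int}) is $O(\Gamma_n(\log n/n)^r)$ in each of the following situations.
\begin{enumerate}
\item[(i)] Case (S), $1<\alpha\leq2s+1$ and $2^J\asymp n^{1/\alpha}$. Here $\Gamma_n=1$.
\item[(ii)] Case (S), $\alpha=1$ and $n/2<2^J\leq n$. Here $\Gamma_n=O(\log n\log\log n)$.
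\item[(iii)] $J=j_0-1$, either in case (S) with $\alpha\leq1$, or in case (L) with $\tau_j^2=(n\log n)^{-1/2}$ and $s\leq1/2$. Here $\Gamma_n=1$.
\end{enumerate}
For the priors in (iii) and any admissible $J\geq j_0-1$, the left side of (\ref{emp}) is $O((\log n/n)^r)$.
\end{coro}

No bound on $\|f_0\|_\infty$ is needed. When $\beta\geq1$, (ii) and the first part of (iii) give adaptation to every $s>0$, up to logarithms. By (\ref{point}), the integrated bounds also apply to $\bar f$ and $\tilde f$.

\subsection{Lower bounds}
From now on we put, for $\alpha<1$,
$$d=1+\frac{1-\alpha}{2a}.$$

\begin{definition}
The posterior fails at order $\rho_n$ along $(f_n)$ if, when the data come from $f_n$,
$$\E\,\Pi_n\big(\|f-f_n\|^2\leq\rho_n\big)+\p\big(\|\bar f-f_n\|^2\leq\rho_n\big)+\p\big(\|\tilde f-f_n\|^2\leq\rho_n\big)\longrightarrow0.$$
\end{definition}

\begin{theorem}\label{th:low}
Consider case (S) or (L) with $\alpha<1$. Let $(1-\beta)_+<\nu<2-d$ and $\delta>0$. There is $\kappa$ such that, if $2^J\geq\kappa n/\log n$, the posterior fails at order $n^{\nu-\alpha-\delta}$ along a sequence with
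$$\|f_n\|^2\asymp n^{\nu-1}\log n,\qquad\|f_n\|_\infty\asymp\sqrt{\log n}.$$
If $0<r<1$ and $\nu<1-dr$, then for every $R>0$ we have $f_n\in\cW_r(R)$ for $n$ large.
\end{theorem}

The factor $\Gamma_n$ is therefore of the right order, for every wavelet under consideration.

\begin{coro}\label{cor:sharp}
Let $\alpha<1$, $\beta>d-1$, $2^J\leq n$ and $2^J\log n/n\to\infty$. For $\delta$ small enough,
$$\sup_{f_0\in\mathbb L_2}\frac{\E\int\|f-f_0\|^2d\Pi_n}{\cR_n(f_0)+n^{\delta-\min(\beta,1)}}=n^{1-\alpha+o(1)}.$$
The same holds with the risk of $\bar f$ or of $\tilde f$ in the numerator.
\end{coro}

The failure also occurs at a single function.

\begin{theorem}\label{th:fixed}
Consider case (S) or (L) with $\alpha<1$. Let $0<r<1$ and $\nu_0=\min(1-dr,2-d)$. Assume $\nu_0>(1-\beta)_+$, and in case (L) also $\nu_0>\alpha$. For each $\delta>0$ there is $\kappa$ with the following property. If $2^J\geq\kappa n/\log n$, every ball $\cW_r(R)$ contains a function $f_0$ at which the posterior fails at order $n^{\nu_0-\alpha-\delta}$ along a subsequence of sample sizes.
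\end{theorem}

\begin{coro}\label{cor:incons}
Let $\alpha<1$, $\beta\geq1-\alpha$ and $0<s<(1-\alpha)/(2d)$. There are $c,\kappa>0$ such that, if $2^J\geq\kappa n/\log n$, every ball $B^s_{2,\infty}(R)$ contains a function at which the posterior fails at order $n^c$ along a subsequence.
\end{coro}

\begin{coro}\label{cor:iff}
In case (S), let $\beta\geq1$ and $n/2<2^J\leq n$. The posterior is $\mathbb L_2$-consistent at every function of $\bigcup_{s>0}B^s_{2,\infty}$ if and only if $\alpha\geq1$.
\end{coro}

\section{Discussion}
For the Symmlet 8 and $\alpha=1/2$ we have $d\leq31/30$, so Corollary \ref{cor:incons} applies to all $s<15/62$. This gives the example of the introduction. It also covers the large variance prior of \cite{PN} with $q\geq1$, once $\kappa n/\log n\leq2^J\leq n$. By Corollary \ref{cor:rates}(iii), that same prior is nearly minimax for these $s$ when $J=j_0-1$. So, for the true posterior, the cut-off $n/\log n$ is correct up to its constant. Corollary \ref{cor:iff} locates the boundary for $\alpha$ in the same way.

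Our lower bounds get stronger as the order of the Daubechies wavelet grows, since $d\to1$. Let $\beta\geq1$ and $2^J\log n/n\to\infty$. For slabs of constant variance ($\alpha=0$), each $s<1/2$ falls in the range of inconsistency once the order is high enough. For $\alpha\leq1/2$ and each $s<1/2$, a high enough order makes the risk on $B^s_{2,\infty}(R)$ polynomially worse than minimax. This follows from Theorem \ref{th:low} with $r=2s$, because $1-2s-\alpha>-2s/(2s+1)$.

The left side of (\ref{emp}) stays small in the example of the introduction. An error criterion computed at the design points, such as the one in the simulations of \cite{PN}, would not reveal the divergence.

The lower bounds concern the true posterior. They do not apply to the rules of \cite{PN}, whose theorems we do not use. We have not closed the gap between $\kappa_0$ and $\kappa$, and we have not found the exact exponent of the risk on $B^s_{2,\infty}(R)$ for a given wavelet. The function in Theorem \ref{th:fixed} is unbounded, and we make no claim of failure for bounded functions or for the Haar basis.

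\section{Appendix}
The letters $c$ and $C$ denote positive constants that may vary, and $n$ is always large enough. Let $\cU$ be the span of the restrictions to $[0,1]$ of $\phi(\cdot+k)$, $0\leq k<L$. A function of $V_j$, restricted to a cell of level $j$ and rescaled, belongs to $\cU$.

\begin{lem}\label{lem:wave}
We have $\psi(t/2)=h_0\psi(t)$ for $0\leq t\leq1/2$. Moreover there is $\gamma>0$ such that the set $\{t\in[0,L]:|\psi(t)|\leq x\}$ has measure at most $Cx^\gamma$ for all $x>0$. In particular $\psi\neq0$ almost everywhere on $[0,L]$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:wave}.}
On $[0,1/2]$ we have $\phi(t)=h_0\phi(2t)$ and $\psi(t)=h_L\phi(2t)$, which gives the first claim.

The second rests on the local linear independence of the shifts of $\phi$. This is classical \cite{Meyer,LM}, and we recall the argument. For $w\in\mathbb R^L$ let $u_w=\sum_{k=0}^{L-1}w_k\phi(\cdot+k)$ on $[0,1]$. For $e\in\{0,1\}$,
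$$u_w\big((t+e)/2\big)=u_{\mathsf T_ew}(t),\qquad(\mathsf T_e)_{pk}=h_{2k+e-p},\quad0\leq p,k<L.$$
Let $H(z)=\sum h_kz^k$. Orthonormality gives $H(z)H(1/z)+H(-z)H(-1/z)=4$, so $H(z)$ and $H(-z)$ are coprime. A left null vector of $\mathsf T_e$ is the coefficient vector of a polynomial $B$ of degree less than $L$ with $B(z)H(z)=\pm B(-z)H(-z)$. Then $H(-z)$ divides $B$, so $B=0$. Hence $\mathsf T_0$ and $\mathsf T_1$ are invertible.

Suppose that $u_w=0$ on $[0,1]$, and expand $\sum w_k\phi(\cdot+k)$ in the orthogonal system $\phi(2^m\cdot-p)$. The functions supported in $[0,1]$ get coefficient zero. For $m$ large, these include all those that meet a middle cell of level $m$. So a product of matrices $\mathsf T_e$ annihilates $w$, and $w=0$.

Thus restricting to a cell and rescaling is an invertible map of $\cU$. By equicontinuity, there is $m$ such that each $u\in\cU$ satisfies $|u|\geq\|u\|_\infty/2$ on some cell of level $m$. By invertibility, there is $c\in(0,1)$ such that $\sup_Q|u|\geq c\|u\|_\infty$ on every cell $Q$ of level $m$. Induction on $k\geq0$ shows that $\{|u|<c^k\|u\|_\infty/2\}$ has measure at most $(1-2^{-m})^{k+1}$. Finally, on each interval $[p/2,(p+1)/2]\subset[0,L]$, the function $\psi$ is a rescaled $u_w$. One entry of $w$ is $\pm h_0$ or $\pm h_L$, so $u_w\neq0$. \qed

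\medskip
The next lemma is a local form of the usual comparison of empirical and integrated norms, as in \cite{Baraud,Rosa}.

\begin{lem}\label{lem:design}
There is $\kappa_0\in(0,1)$ such that, if $2^j\leq\kappa_0n/\log n$, the following event $\Omega_j$ has probability at least $1-n^{-2}$, even conditionally on any one $U_i$. For all cells $Q$ of level $j$ and all $u\in V_j$,
$$\frac n2\int_Qu^2\leq\sum_{U_i\in Q}u(U_i)^2\leq2n\int_Qu^2.$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:design}.}
Transport an orthonormal basis of $\cU$ to $Q$ and consider its empirical Gram matrix, whose mean is the identity. Each entry is a sum of independent terms bounded by $C2^j/n$, with total variance at most $C2^j/n$. By Bernstein's inequality, it deviates from its mean by more than $1/(4L)$ with probability at most $2\exp(-cn2^{-j})$. Fixing one point changes it by $O(1/\log n)$. A union bound concludes, for $\kappa_0$ small. \qed

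\medskip
Let $\cV$ be the set of indices $\mu$ of level at most $J$ such that $2^{j_\mu}\leq n$ or $\psi_\mu(U_i)\neq0$ for some $i$. It has at most $C\min(2^j,n)$ elements at level $j$. Hence, for each $\delta>0$, there is $\delta'>0$ with
\begin{equation}\label{mass}
\sum_{\mu\in\cV}\pi_\mu e^{\delta'(j_\mu+2)}\leq Cn^{(1-\beta)_++\delta}.
\end{equation}
An index is \emph{active} if $\theta_\mu\neq0$. The set $S$ of active indices in $\cV$ is almost surely finite. The following lemma uses the change of measure that underlies information-theoretic bounds for posteriors; see Zhang \cite{Zhang}.

\begin{lem}\label{lem:fit}
Let $f_1=\sum_{\mu\in A}b'_\mu\psi_\mu$, where the levels in $A$ satisfy $j\leq J$ and $2^j\leq n$. Let $\delta>0$ and
$$\Delta=|f_0-f_1|_n^2+\sum_{\mu\in A}\big(\log n+{b'_\mu}^2/\tau_\mu^2\big)+n^{(1-\beta)_++\delta}.$$
With $\E_\eps$ denoting expectation given the design,
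$$\E_\eps\int\Big(|f-f_0|_n^2+\sum_{\mu\in\cV}\theta_\mu^2/\tau_\mu^2\Big)d\Pi_n\leq C\Delta.$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:fit}.}
Add to $A$ the boundedly many indices with $\pi_\mu>1/2$, giving the new ones $b'_\mu=0$. Let $\mathcal B$ be the event that every $\mu\in A$ is active with $|\theta_\mu-b'_\mu|\leq\min(n^{-3},\tau_\mu)$. Then
\begin{equation}\label{box}
\Pi(\mathcal B)\geq\exp\Big(-C\sum_{\mu\in A}\big(\log n+{b'_\mu}^2/\tau_\mu^2\big)\Big),\qquad\Big\|\sum_{\mu\in A}\theta_\mu\psi_\mu-f_1\Big\|_\infty\leq Cn^{-5/2}\ \text{ on }\mathcal B.
\end{equation}
Write $\langle\eps,u\rangle=\sum_i\eps_iu(U_i)$, and put
$$\cL(f)=\exp\big(\langle\eps,f-f_0\rangle-|f-f_0|_n^2/2\big),\qquad\mathcal Z=\int\cL\,d\Pi.$$
Restrict the integral to $\mathcal B\cap\{S=A\}$ and use Jensen's inequality, (\ref{mass}) and (\ref{box}). This gives $\E_\eps(-\log\mathcal Z)\leq C\Delta$. By Jensen's inequality again, for any function $F$,
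\begin{equation}\label{DV}
\int F\,d\Pi_n\leq\log\int e^F\cL\,d\Pi-\log\mathcal Z.
\end{equation}
Take $F=\sum_{\mu\in S}\{\delta'(j_\mu+2)+\theta_\mu^2/(4\tau_\mu^2)\}$. As $\E_\eps\cL=1$, we obtain
\begin{equation}\label{size}
\E_\eps\int F\,d\Pi_n\leq\sqrt2\sum_{\mu\in\cV}\pi_\mu e^{\delta'(j_\mu+2)}+C\Delta\leq C\Delta.
\end{equation}
Let $P_S$ be the projection in $\mathbb R^n$ on the span of the value vectors of $f_0$ and of the $\psi_\mu$, $\mu\in S$. Then $\langle\eps,f-f_0\rangle\leq|f-f_0|_n^2/4+|P_S\eps|^2$. So (\ref{DV}) with $F=-\log\cL$ gives
$$\frac14\int|f-f_0|_n^2\,d\Pi_n\leq-\log\mathcal Z+\int|P_S\eps|^2d\Pi_n.$$
Since $\E_\eps\exp(|P_S\eps|^2/4)\leq2^{(|S|+1)/2}$, summing over finite sets $S$ yields
$$\E_\eps\sup_S\Big\{\frac14|P_S\eps|^2-3\sum_{\mu\in S}(j_\mu+2)\Big\}\leq\log\Big(\sqrt2\prod_\mu\big(1+\sqrt2e^{-3(j_\mu+2)}\big)\Big)\leq C.$$
Together with (\ref{size}), this proves the lemma. \qed

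\bigskip
\noindent\textbf{Proof of Theorem \ref{th:up}.}
Apply Lemma \ref{lem:fit} with the set $A$ that attains $\cR_n(f_0)$ and with $b'_\mu=b_\mu$. Then $\E\Delta=n\cR_n(f_0)+n^{(1-\beta)_++\delta}$, which gives (\ref{emp}).

Now let $2^J\leq n$. Let $P$ be the projection on $V_{j_0}$ and $\Theta=\sum_{j_\mu\leq J}\theta_\mu^2/\tau_\mu^2$. On $\Omega_{j_0}$, every cell of level $j\geq j_0$ contains at most $C\log n$ design points, so
$$\Big|\sum_k\theta_{jk}\psi_{jk}\Big|_n^2\leq C2^j\log n\sum_k\theta_{jk}^2.$$
We use the Cauchy--Schwarz inequality over the levels, and the bound $n\leq C2^j\log n$ for $j\geq j_0$, to get
$$|f-Pf|_n^2+n\|f-Pf\|^2\leq C\Gamma_n\Theta.$$
On the same event,
$$n\|P(f-f_0)\|^2\leq6\big(|f-f_0|_n^2+|f-Pf|_n^2+|f_0-Pf_0|_n^2\big).$$
Also $\E|f_0-Pf_0|_n^2=n\|f_0-Pf_0\|^2\leq n\cR_n(f_0)$. Lemma \ref{lem:fit} now bounds the contribution of $\Omega_{j_0}$ as required.

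Off $\Omega_{j_0}$ we use $\max_j\tau_j^2\leq n$. It gives $\|f-f_0\|^2\leq2n\Theta+2\|f_0\|^2$ and $\|f_0\|^2\leq n^2\cR_n(f_0)$. The conditional statement in Lemma \ref{lem:design} gives $\E[\Delta\,1_{\Omega_{j_0}^c}]\leq n^{-2}\E\Delta$. So this event contributes at most $C\,\E\Delta/n$. \qed

\bigskip
Theorems \ref{th:low} and \ref{th:fixed} will follow from the next proposition. Put
$$j_*=\min(J,\lfloor\log_2n\rfloor),\qquad\mathcal T(f)=\sum_k\theta_{j_*k}^2.$$

\begin{pro}\label{pro:main}
Let $\alpha<1$, $(1-\beta)_+<\nu<2-d$ and $\delta>0$. There is $\kappa$ such that, if $2^J\geq\kappa n/\log n$, there are functions $f_n$ with the following properties.
\begin{enumerate}
\item[(a)] $f_n$ is a sum of $M\asymp n^{\nu-1}2^l$ wavelets with disjoint supports and a common level $l=l(n)>j_*$, where $2^l=n^{d+o(1)}$. Their coefficients are all equal, and of absolute value of order $2^{-l/2}\sqrt{\log n}$.
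\item[(b)] Let $f_*$ be any fixed finite sum of wavelets, with $f_*=0$ if we are in case (L) and $\nu\leq\alpha$. When the data come from $f_*+f_n$, and $\rho_n=n^{\nu-\alpha-\delta}$,
$$\E\,\Pi_n\big(\mathcal T(f)\leq\rho_n\big)+\p\big(\mathcal T(\bar f)\leq\rho_n\big)+\p\big(\mathcal T(\tilde f)\leq\rho_n\big)\longrightarrow0.$$
\end{enumerate}
\end{pro}

\noindent\textbf{Proof of Proposition \ref{pro:main}.}
Put $\zeta=\min(\beta,1-\alpha)/8$. Fix $\eta>0$ so small that
$$\eta<\min\Big\{\frac{\gamma\zeta}2,\ \frac{d-1}3,\ \frac{\zeta}{4(2+\beta)},\ \nu-(1-\beta)_+\Big\},\qquad\big(\sqrt{\beta+\zeta/4}+\sqrt\eta\big)^2\leq\beta+\zeta/2.$$
If $\nu>\alpha$, we also require $\eta<\nu-\alpha$. We may assume $\delta<\eta/6$, and we take $\kappa=5(L+1)/\delta$. Two large constants, $K$ and then an integer $q_0$, will be fixed in Step 3. Set
$$y=\sqrt{2(\beta+\zeta/4)\log n},\qquad y'=\sqrt{2(\beta+\zeta/8)\log n}\geq0.9\,y,\qquad\omega_n=n^{\nu-\eta/6}.$$
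Write $\tau=\tau_{j_*}$. We have $2^{j_*}=n^{1+o(1)}$, $\tau^2=n^{-\alpha+o(1)}$ and $\pi_{j_*}=n^{-\beta+o(1)}$.

\medskip
\noindent\textit{Step 1. The function $f_n$.}
By continuity and Lemma \ref{lem:wave}, there is an interval $I=2^{-m}[p,p+L]\subset(0,1/2]$, with $m,p$ integers, on which $\psi$ has no zero. Let $m_n$ be the largest integer with
$$\tau2^{j_*/2}2^{-am_n}\min_I|\psi|\geq Ky,$$
and let $l=j_*+m_n+m$. Then $2^{m_n}=n^{d-1+o(1)}$. With $x_k=k2^{-j_*}$, Lemma \ref{lem:wave} gives
\begin{equation}\label{flat}
Ky\leq\tau|\psi_{j_*k}(u)|\leq C_0Ky\qquad\text{for }u\in x_k+2^{-j_*-m_n}I,
\end{equation}
where $C_0$ depends only on the wavelet.

Let $M=\lceil n^{\nu-1}2^l\rceil$. Since $\nu<2-d$, we have $M=o(2^{j_*})$. So we can choose a set $\mathcal K$ of $M$ \emph{odd} integers such that the points $x_k$, $k\in\mathcal K$, are at mutual distance at least $1/(2M)$. Let $t_0$ maximize $|\psi|$, and define
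$$f_n(u)=\frac{y}{\psi(t_0)}\sum_{k\in\mathcal K}\psi\big(2^l(u-x_k)-p\big).$$
The $k$th term is supported in the interval of (\ref{flat}). Property (a) holds, $\|f_n\|_\infty=y$, and the support of $f_n$ has measure of order $n^{\nu-1}$.

\medskip
\noindent\textit{Step 2. Hits and traps.}
Let $j_1=\lfloor(1-\eta)\log_2n\rfloor$, and call an index \emph{fine} if its level lies between $j_1$ and $J$. Choose $c_0\in(0,1)$ with $\int_0^1u^2\geq2c_0\|u\|_\infty^2$ on $\cU$. Let $j_2=j_1+m_0$, where $m_0$ is fixed and $(L+1)2^{-m_0}\leq c_0$.

Call $i$ a \emph{hit} if $U_i$ lies in the support of $f_n$. A hit is \emph{regular} if:
\begin{enumerate}
\item[(R1)] no other hit lies within distance $(L+4)2^{-j_1}$ of $U_i$;
\item[(R2)] there is no fine $\mu$ and no $i'\neq i$ with $\psi_\mu(U_i)\neq0$ and $0<|\psi_\mu(U_{i'})|\leq2^{j_\mu/2}n^{-\zeta}$;
\item[(R3)] $|\eps_i|\leq\sqrt{2\eta\log n}$.
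\end{enumerate}
Condition on $U_i$. Then (R1) fails with probability at most $Cn2^{-l}(1+M2^{-j_1})\leq n^{-\eta}$, because $1-\nu>d-1>3\eta$. By Lemma \ref{lem:wave}, (R2) fails with probability at most $Cn\sum_{j\geq j_1}2^{-j}n^{-\gamma\zeta}\leq Cn^{-\eta}$. Finally, (R3) fails with probability at most $2n^{-\eta}$. So, with probability tending to one, there are at most $n^\nu\log n$ hits and at most $n^{\nu-\eta/2}$ irregular hits.

For $k\in\mathcal K$, let $E_k$ be the following event. The arc $(x_k-2^{-j_*-q_0},x_k+L2^{-j_*})$ contains exactly two design points. One of them, the \emph{guard}, lies to the left of $x_k$. The other, $U_i$, satisfies $f_n(U_i)\geq y'$ and $\eps_i\geq0$. If $E_k$ holds and $i$ is regular, we call $i$ a \emph{trap} and put $\lambda_i=(j_*,k)$.

The arcs are disjoint, and have a common length $\varrho\leq(L+1)2^{-j_*}$. We have $\p(E_k)=n(n-1)p_1p_2(1-\varrho)^{n-2}$, with $p_1\geq c2^{-l}$ and $p_2\geq c/n$. As $n2^{-j_*}\leq(\log n)/\kappa$, it follows that
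$$\sum_k\p(E_k)\geq cn^{\nu-2(L+1)/\kappa}=cn^{\nu-2\delta/5}.$$
For $k\neq k'$,
$$\p(E_k\cap E_{k'})\leq n^2(n-1)^2p_1^2p_2^2(1-2\varrho)^{n-4}\leq(1-\varrho)^{-4}\p(E_k)^2.$$
By Chebyshev's inequality and the bound on irregular hits, the number $T$ of traps satisfies
\begin{equation}\label{T}
T\geq n^{\nu-\delta/2}
\end{equation}
with probability tending to one. In particular $\omega_n=o(T)$.

Let $\mathcal G$ be the $\sigma$-field generated by the design and by the errors at the hits. We work on the event of $\mathcal G$ on which the three counts above hold, $\Omega_{j_2}$ holds, and $|\eps_i|\leq2\sqrt{\log n}$ at all hits. Its probability tends to one. All bounds below are uniform on this event.

\medskip
\noindent\textit{Step 3. Local Bayes factors.}
Put
$$Z_i=Y_i-f_*(U_i),\qquad\ell_i(z)=\exp(Z_iz-z^2/2)\leq e^{Z_i^2/2},\qquad F=f-f_*.$$
The posterior is proportional to $\cL_*\,d\Pi$, where $\cL_*=\prod_{i=1}^n\ell_i(F(U_i))$. At a regular hit, $|Z_i|\leq2y$ and $e^{Z_i^2/2}\leq n^{\beta+\zeta/2}$.

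Let $i$ be a regular hit. A fine index $\mu$ is \emph{private} to $i$ if $U_i$ is the only design point at which $\psi_\mu$ is nonzero. For such an index put $v_\mu=\tau_\mu|\psi_\mu(U_i)|$. The mean of $\ell_i(\theta_\mu\psi_\mu(U_i))$ under the slab is
\begin{equation}\label{BF}
B_\mu=\frac{e^{Z_i^2/2}}{\sqrt{1+v_\mu^2}}\exp\Big(-\frac{Z_i^2}{2(1+v_\mu^2)}\Big)\leq e^{Z_i^2/2}\min\Big(\frac1{v_\mu},\frac1{|Z_i|}\Big).
\end{equation}
Let $D_i=1+\sum\pi_\mu B_\mu$, the sum being over the indices private to $i$. We claim that $K$ and $q_0$ can be chosen so that, for some $p_0>1/2$ and at every trap,
\begin{equation}\label{dom}
\pi_{\lambda_i}B_{\lambda_i}\geq p_0D_i,\qquad D_i\geq n^{\zeta/9}.
\end{equation}

Write $\lambda=\lambda_i=(j_*,k)$. This index is private to $i$. Let $\Xi=\pi_\lambda e^{Z_i^2/2}/v_\lambda$. Since $y'\leq Z_i\leq2y$, (\ref{flat}) and (\ref{BF}) give
$$\Xi\geq n^{\zeta/8-o(1)},\qquad\pi_\lambda B_\lambda\geq(1-o(1))e^{-2/K^2}\Xi.$$
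Let $\mu$ be private to $i$, of level at most $j_*+q_0$. The left end of its support is a multiple of $2^{-j_*-q_0}$, so it is at most $x_k$. If it were less than $x_k$, the support would contain the guard, where $\psi_\mu\neq0$ almost surely. So it equals $x_k$. As $k$ is odd, $\mu=(j_*+q,2^qk)$ with $0\leq q\leq q_0$.

In case (L) we have $j_*=J$, so $\lambda$ is the only private index. In case (S), the index above has $\pi_\mu=2^{-q\beta}\pi_\lambda$, and by Lemma \ref{lem:wave},
$$v_\mu=2^{q(a+(1-\alpha)/2)}v_\lambda\geq2^qv_\lambda.$$
Each level above $j_*+q_0$ has at most $L$ private indices, for which we use the bound $e^{Z_i^2/2}/|Z_i|$ in (\ref{BF}). In both cases,
$$D_i\leq1+\Xi\Big(\sum_{q\geq0}2^{-q(1+\beta)}+CK2^{-q_0\beta}\Big).$$
The series has sum less than $2$. Taking $K$ large, and then $q_0$ large, proves (\ref{dom}).

\medskip
\noindent\textit{Step 4. The denominator.}
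Use the set $A$ and the event $\mathcal B$ from the proof of Lemma \ref{lem:fit}, with $f_1=f_*$. By (\ref{box}), $-\log\Pi(\mathcal B)$ is $O(\log n)$ in case (S). In case (L) it is at most $n^{\alpha+o(1)}$, and it is zero if $f_*=0$. So it is always $o(\omega_n)$. By (\ref{mass}), also $\sum_{\mu\in\cV}\pi_\mu=o(\omega_n)$.

Restrict the integral of $\cL_*$ to the configurations in $\mathcal B$ in which each regular hit has at most one active private index, and all other indices of $\cV\setminus A$ are inactive. The coefficients in $A$ contribute to $F(U_i)$ an amount $e_i$ with $|e_i|\leq Cn^{-5/2}$. By the Gaussian integral in (\ref{BF}), this shift multiplies the factor of observation $i$ by at least $\exp(-|Z_ie_i|-e_i^2)$. With probability tending to one, $\max_i|Z_i|\leq C\sqrt{\log n}$, and then
\begin{equation}\label{den}
\int\cL_*\,d\Pi\geq\frac12\,\Pi(\mathcal B)\prod_{\mu\in\cV\setminus A}(1-\pi_\mu)\prod_{i\text{ regular}}D_i\geq e^{-\omega_n}\prod_{i\text{ regular}}D_i.
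\end{equation}

\medskip
\noindent\textit{Step 5. A product bound for the likelihood at the hits.}
For a regular hit $i$, let the window $W_i$ consist of the cell of level $j_1$ containing $U_i$ and its two neighbours. Let $\Lambda_i$ be the set of fine indices whose wavelet is nonzero at some design point of $W_i$. By (R1), the windows are disjoint, and so are the sets $\Lambda_i$. On $\Omega_{j_2}$ a window contains at most $Cn^\eta$ design points, so
$$\sum_{\mu\in\Lambda_i}\pi_\mu\leq Cn^\eta\sum_{j_1\leq j\leq J}\pi_j\leq n^{-\beta+\zeta/4}.$$
Let $\mathcal X_i$ be the event that either $\Lambda_i$ has at least two active indices, or it has exactly one, $\mu$, which is not private to $i$ and satisfies $|\theta_\mu|\leq\tau_\mu n^{-\zeta}$. Then
\begin{equation}\label{exc}
e^{Z_i^2/2}\,\Pi(\mathcal X_i)\leq n^{\beta+\zeta/2}\big(n^{-2\beta+\zeta/2}+n^{-\beta-3\zeta/4}\big)\leq n^{-\eta}.
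\end{equation}
Define
$$\Phi_i=1+e^{Z_i^2/2}1_{\mathcal X_i}+\sum_{\mu\text{ private to }i}1\{S\cap\Lambda_i=\{\mu\}\}\,\ell_i\big(\theta_\mu\psi_\mu(U_i)\big).$$
The $\Phi_i$ are independent under $\Pi$, and $\int\Phi_i\,d\Pi\leq D_i+n^{-\eta}$.

Let $\cE_i=\sum_{U_{i'}\in W_i}F(U_{i'})^2$. We claim that
\begin{equation}\label{quiet}
\cE_i\leq n^{\eta/4}\quad\Longrightarrow\quad\ell_i(F(U_i))\leq\exp(Cn^{-\eta/4})\,\Phi_i.
\end{equation}
This is clear on $\mathcal X_i$. Off $\mathcal X_i$, let $F_c\in V_{j_1}$ be the part of $F$ below level $j_1$. At the design points of $W_i$ we have $F=F_c+\theta_\mu\psi_\mu$, where $\mu$ is the only active index of $\Lambda_i$; the last term is absent if there is none.

Suppose first that there is no such $\mu$, or that $j_\mu<j_2$. Then $F$ agrees at these points with an element of $V_{j_2}$. On $\Omega_{j_2}$ this gives $F(U_i)^2\leq C2^{j_2}\cE_i/n\leq Cn^{-3\eta/4}$. Hence (\ref{quiet}) holds, because $\Phi_i\geq1$.

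Suppose now that $j_\mu\geq j_2$. The support of $\psi_\mu$ is covered by a union $Q'$ of at most $L+1$ cells of level $j_2$. For each cell $Q\subset W_i$ of level $j_1$, the choice of $c_0$ and the event $\Omega_{j_2}$ give
$$\sup_QF_c^2\leq\frac{2^{j_1}}{c_0}\int_{Q\setminus Q'}F_c^2\leq\frac{C2^{j_1}}n\,\cE_i\leq Cn^{-3\eta/4}.$$
There are three possibilities.
\begin{itemize}
\item If $\psi_\mu(U_i)=0$, then $F(U_i)=F_c(U_i)$ and we conclude as before.
\item If $\mu$ is private to $i$, put $z=\theta_\mu\psi_\mu(U_i)$ and $e=F_c(U_i)$. Then $|z|\leq2n^{\eta/8}$ and $|e|\leq Cn^{-3\eta/8}$. So $\ell_i(z+e)\leq\ell_i(z)\exp(|e|\,|Z_i-z|)$ gives (\ref{quiet}).
\item Otherwise $\psi_\mu$ is nonzero at $U_i$ and at another design point $U_{i'}$, which lies in $W_i$. By (R2), and because we are off $\mathcal X_i$,
$$|\theta_\mu\psi_\mu(U_{i'})|\geq\tau_\mu2^{j_\mu/2}n^{-2\zeta}\geq n^{(1-\alpha)/2-\eta-2\zeta}\geq n^\zeta.$$
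This contradicts $\cE_i\leq n^{\eta/4}$.
\end{itemize}
Thus (\ref{quiet}) is proved.

At most $n^{-\eta/4}|F|_n^2$ regular hits have $\cE_i>n^{\eta/4}$. At these, and at the irregular hits, we use $\ell_i\leq n^C$. With $\Psi=n^{-\eta/5}|F|_n^2$, we get for $\Pi$-almost all $f$
\begin{equation}\label{prod}
\prod_{i\text{ hit}}\ell_i(F(U_i))\leq\exp\big(o(\omega_n)+\Psi\big)\prod_{i\text{ regular}}\Phi_i.
\end{equation}
Lemma \ref{lem:fit} with $f_1=f_*$ gives $\E\int|F|_n^2\,d\Pi_n\leq Cn^\nu\log n$. Hence, with probability tending to one,
\begin{equation}\label{pen}
\int\Psi\,d\Pi_n\leq\omega_n.
\end{equation}

\medskip
\noindent\textit{Step 6. An exponential moment.}
At a trap, put
$$z_i=\theta_{\lambda_i}\psi_{\lambda_i}(U_i),\qquad\xi_i=1\{z_i\geq y/2\}-\frac2y\max(-z_i,0).$$
Fix $p'\in(1/2,p_0)$, and then $t>0$ so small that $1-p_0(1-e^{-t})<e^{-tp'}$.

By (\ref{flat}), the mean of $e^{-t\xi_i}$ under the slab is bounded. Since $\lambda_i$ is private, the event $\mathcal X_i$ depends on $\theta_{\lambda_i}$ only through its being active. With (\ref{exc}), the first two terms of $\Phi_i$ therefore contribute $O(1)$ to $\int\Phi_ie^{-t\xi_i}d\Pi$. Under the slab reweighted by $\ell_i(z_i)/B_{\lambda_i}$, the variable $z_i$ is normal, with variance less than $1$ and mean $Z_iv_{\lambda_i}^2/(1+v_{\lambda_i}^2)\geq0.8\,y$. Under that law $e^{-t\xi_i}$ has mean $e^{-t}+o(1)$. By (\ref{dom}),
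$$\int\Phi_ie^{-t\xi_i}d\Pi\leq O(1)+D_i-\pi_{\lambda_i}B_{\lambda_i}\big(1-e^{-t}-o(1)\big)\leq D_ie^{-tp'}.$$

Let $\xi=\sum_{i\text{ trap}}\xi_i$. If $i$ is not a hit, then $Z_i=\eps_i$ is independent of $\mathcal G$, and $\E\,\ell_i(z)=1$ for every $z$. Fubini's theorem, (\ref{prod}) and the independence of the sets $\Lambda_i$ under $\Pi$ give
$$\E\Big[\int e^{-t\xi-\Psi}\cL_*\,d\Pi\ \Big|\ \mathcal G\Big]\leq\exp\big(o(\omega_n)-tp'T\big)\prod_{i\text{ regular}}D_i.$$
We apply Markov's inequality and divide by (\ref{den}). The products of the $D_i$ cancel, and with probability tending to one
\begin{equation}\label{key}
\int e^{-t\xi-\Psi}d\Pi_n\leq\exp(2\omega_n-tp'T).
\end{equation}

\medskip
\noindent\textit{Step 7. Conclusion.}
By (\ref{flat}), $|\theta_{\lambda_i}|\geq c\tau|z_i|/y$. Different traps have different indices $\lambda_i$, all of level $j_*$. By (\ref{T}), $T\tau^2/\rho_n\to\infty$. So it is enough to bound $\mathcal T$ from below by $cT\tau^2$.

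\emph{The posterior.} Let $c'=t(p'-1/2)/2$. By (\ref{pen}) and (\ref{key}),
$$\Pi_n(\xi\leq T/2)\leq\frac{\omega_n}{c'T}+\exp(2\omega_n-c'T)\longrightarrow0.$$
If $\xi>T/2$, more than $T/2$ traps have $z_i\geq y/2$, and $\mathcal T(f)\geq cT\tau^2$.

\emph{The mean.} Jensen's inequality in (\ref{key}), with (\ref{pen}), gives
\begin{equation}\label{jensen}
\int\xi\,d\Pi_n\geq(p'-o(1))T.
\end{equation}
Since $\xi_i\leq2z_i/y$, we get $\sum_{i\text{ trap}}|\int\theta_{\lambda_i}d\Pi_n|\geq cT\tau$. The Cauchy--Schwarz inequality gives $\mathcal T(\bar f)\geq cT\tau^2$.

\emph{The median.} Since $\xi_i\leq1\{z_i\geq y/2\}$, (\ref{jensen}) shows that a proportion at least $2p'-1-o(1)$ of the traps have $\Pi_n(z_i\geq y/2)>1/2$. At each of them the median of $\theta_{\lambda_i}$ is at least $c\tau$ in absolute value. So $\mathcal T(\tilde f)\geq cT\tau^2$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:low}.}
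Take $f_*=0$ in Proposition \ref{pro:main}. The function $f_n$ has no coefficient at level $j_*$, so $\|f-f_n\|^2\geq\mathcal T(f)$, and failure follows from (b). The two norms of $f_n$ are given by (a).

Let $b$ be the absolute value of the coefficients of $f_n$, so that $b^2\geq2^{-l}$. Put $R_n^2=2^{lr}Mb^2=n^{\nu-1+dr+o(1)}$. Then $f_n\in B^{r/2}_{2,\infty}(R_n)$, and
$$M\min(b^2,t^2)\leq Mb^{2-2r}t^{2r}\leq R_n^2t^{2r}.$$
Thus $f_n\in\cW_r(R_n)$, and $R_n\to0$ if $\nu<1-dr$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:fixed}.}
Choose $\nu\in(\nu_0-\delta/2,\nu_0)$ with $\nu>(1-\beta)_+$, and with $\nu>\alpha$ in case (L). Apply Proposition \ref{pro:main} with $\delta/2$. We choose $n_1<n_2<\cdots$ inductively, each so large that:
\begin{itemize}
\item $R_{n_m}^2\leq2^{-m}R^2$, with $R_n$ as in the preceding proof;
\item for $m\geq2$, $j_*(n_m)>l(n_{m-1})$, and the support of $f_{n_m}$ has measure at most $2^{-m}/n_{m-1}$;
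\item at sample size $n_m$, with $f_*=f_{n_1}+\dots+f_{n_{m-1}}$, the expression in (b) is at most $1/m$.
\end{itemize}
Let $f_0=\sum_mf_{n_m}$. The sum is almost everywhere finite and converges in $\mathbb L_2$. Its terms occupy different levels, so $f_0\in\cW_r(R)$.

With probability at least $1-2^{-m}$, none of the $n_m$ design points meets the support of a later term. The data from $f_0$ then coincide with those from $f_{n_1}+\dots+f_{n_m}$. Finally, $f_0$ has no coefficient at level $j_*(n_m)$, so $\|f-f_0\|^2\geq\mathcal T(f)$ at that sample size. \qed

\bigskip
\noindent\textbf{Proof of the corollaries.}
For Corollary \ref{cor:rates}, let $A$ consist of the levels with $2^j\leq(n/\log n)^{1/(2s+1)}$. The bias and the term $|A|\log n/n$ are $O((\log n/n)^r)$. In case (S) with $\alpha\leq2s+1$, the sum $\sum_Ab_\mu^2/\tau_\mu^2$ is at most $C\sum_j2^{j(\alpha-2s)}\leq C|A|$, where $j$ runs over the levels of $A$. In case (L) it is at most $C\sqrt{n\log n}$, which suffices since $r\leq1/2$. Apply Theorem \ref{th:up} with $\delta<\min(\beta,1)-r$.

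For Corollary \ref{cor:sharp}, the upper bound follows from (\ref{int}) and (\ref{point}), since $\Gamma_n=n^{1-\alpha+o(1)}$. For the lower bound, pick $\nu\in((1-\beta)_+,2-d)$ and let $\delta<\nu-(1-\beta)_+$. As $\cR_n(f_n)\leq\|f_n\|^2$, the denominator at $f_n$ is at most $n^{\nu-1+o(1)}$. By Theorem \ref{th:low}, the numerator exceeds $n^{\nu-\alpha-\delta''}$ for suitable $f_n$, with $\delta''>0$ arbitrarily small.

For Corollary \ref{cor:incons}, take $r=2s$ in Theorem \ref{th:fixed}. We have $1-dr>\alpha$ and $2-d\geq(1+\alpha)/2>\alpha$, so $\nu_0>\alpha\geq(1-\beta)_+$.

In Corollary \ref{cor:iff}, necessity follows from Corollary \ref{cor:incons}. If $\alpha\geq1$, then $\Gamma_n=O(\log^2n)$. Taking for $A$ the levels with $2^j\leq n^{1/(2\alpha)}$ shows that $\cR_n(f_0)$ decays polynomially for each $f_0\in B^s_{2,\infty}$, and (\ref{int}) concludes. \qed

\begin{thebibliography}{99}
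\bibitem{AAA} F. Abramovich, U. Amato and C. Angelini. On optimality of Bayesian wavelet estimators. \textit{Scand. J. Statist.}, 31:217--234, 2004.
\bibitem{ASS} F. Abramovich, T. Sapatinas and B. W. Silverman. Wavelet thresholding via a Bayesian approach. \textit{J. R. Stat. Soc. Ser. B}, 60:725--749, 1998.
\bibitem{APR} F. Autin, D. Picard and V. Rivoirard. Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. \textit{Math. Methods Statist.}, 15:349--373, 2006.
\bibitem{Baraud} Y. Baraud. Model selection for regression on a random design. \textit{ESAIM Probab. Statist.}, 6:127--146, 2002.
\bibitem{CM} I. Castillo and R. Mismer. Empirical Bayes analysis of spike and slab posterior distributions. arXiv:1801.01696, 2018.
\bibitem{DF} P. Diaconis and D. Freedman. Consistency of Bayes estimates for nonparametric regression: normal theory. \textit{Bernoulli}, 4:411--444, 1998.
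\bibitem{HKPT} W. H\"ardle, G. Kerkyacharian, D. Picard and A. Tsybakov. \textit{Wavelets, Approximation, and Statistical Applications}. Springer, 1998.
\bibitem{HRS} M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. \textit{Ann. Statist.}, 43:2259--2295, 2015.
\bibitem{KP} G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. \textit{Bernoulli}, 10:1053--1105, 2004.
\bibitem{LM} P. G. Lemari\'e and G. Malgouyres. Support des fonctions de base dans une analyse multi-r\'esolution. \textit{C. R. Acad. Sci. Paris S\'er. I}, 313:377--380, 1991.
\bibitem{Meyer} Y. Meyer. Ondelettes sur l'intervalle. \textit{Rev. Mat. Iberoamericana}, 7:115--133, 1991.
\bibitem{PN} T. M. Pham Ngoc. Regression in random design and Bayesian warped wavelets estimators. \textit{Electron. J. Stat.}, 3:1084--1112, 2009. arXiv:0908.2965.
\bibitem{Rosa} P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.
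\bibitem{VZ} A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. \textit{J. Mach. Learn. Res.}, 12:2095--2119, 2011.
\bibitem{XJX} F. Xie, W. Jin and Y. Xu. A theoretical framework for Bayesian nonparametric regression. arXiv:1712.05731, 2017.
\bibitem{YRR} W. W. Yoo, V. Rivoirard and J. Rousseau. Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909, 2017.
\bibitem{Zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \textit{Ann. Statist.}, 34:2180--2210, 2006.
\end{thebibliography}
\end{document}
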